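\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^*}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{How Wide Is the Kernel That SGD Convolves With?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Li and Yuan showed that stochastic gradient descent (SGD) approaches a target whenever the loss, convolved with \emph{one step} of gradient noise, is one point convex. But noise accumulates over time, and a wider kernel would erase more local minima. We ask how many steps of noise can be put into the kernel before the dimension-free guarantee fails.

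For isotropic Gaussian noise, smoothness $L$, step size $\eta\le 1/L$ and condition number $\kappa$, the answer is
\[
k_*=\frac{\log (2\kappa)}{\log(1+\eta L\kappa^{1/3})}
\]
up to universal constants. With small steps, SGD therefore smooths over far more than one step of noise, although over less than its diffusion limit suggests. With $\eta L$ fixed, one step is an exact threshold: enlarging the kernel by any fixed factor multiplies the worst-case squared error by $\Theta(\kappa)$. The upper bound comes from a dimension-free deconvolution of the law of the iterates. The lower bound comes from ripples that convolution erases but that hold SGD for exponentially many steps, even though the convolved loss is strongly convex.
\end{abstract}

\section{Introduction}
Consider SGD on a non-convex loss $f:\R^d\to\R$,
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\eta\big(\nabla f(x_t)+\omega_t\big),
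\end{equation}
where the noise vectors $\omega_t$ are i.i.d.\ and centered, with $\E|\omega_t|^2=r^2$. Unless we say otherwise, $\omega_t\sim N(0,\frac{r^2}{d}I)$.

Kleinberg, Li and Yuan \cite{kly} observed that the points $y_t=x_t-\eta\nabla f(x_t)$ perform, in expectation, gradient descent (GD) on $y\mapsto \E f(y-\eta\omega)$. They proved that if this convolved loss is $c$-one point strongly convex with respect to $\xs$, and the noise is bounded, then SGD with a suitable step size comes within squared distance $O(\eta r^2/c)$ of $\xs$ in $\tilde O(1/(\eta c))$ steps. This is what SGD achieves on the quadratic $\frac c2|x-\xs|^2$, and it does not depend on the dimension.

Their kernel has radius $\eta r$, the size of a single noise step. This looks pessimistic. If $f$ is $L$-smooth, the gradient needs about $1/(\eta L)$ steps to react to a perturbation, and in that time the noise adds up to radius $r\sqrt{\eta/L}$. So one would expect SGD to ignore every basin that disappears at this larger scale. The issue also arises in the experiments of \cite{kly}, where the assumption is tested on a ball whose radius is an \emph{upper bound} on the step length. Is it safe to use a wider kernel?

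To make the question precise, for real $k\ge0$ let
\[
f_k(y)\triangleq \E f(y-\eta\sqrt k\,\omega).
\]
For integer $k$ this equals $\E f(y-\eta(\omega_1+\dots+\omega_k))$, which we take as the definition when the noise is not Gaussian.

\begin{assump}[Main Assumption, Width $k$]\label{assump}
There are $\xs\in\R^d$ and $c>0$ such that
\[
\langle \nabla f_k(y),\,y-\xs\rangle\ge c\,|y-\xs|^2\qquad\text{for all }y\in\R^d .
\]
\end{assump}

The case $k=1$ is the assumption of \cite{kly}. We determine how far $k$ can be raised.

\begin{thm}[Main Theorem, Informal]\label{thm:main}
Let $\eta L\le1$ and $\kappa=L/c\ge2$. Assumption \ref{assump} guarantees squared error $O(\eta r^2/c)$ on all $L$-smooth losses, after a number of steps independent of $d$, if and only if $k=O(k_*)$, where
\begin{equation}\label{eq:kstar}
k_*\triangleq\frac{\log(2\kappa)}{\log(1+\eta L\kappa^{1/3})}.
\end{equation}
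If $\eta L$ and $k$ are fixed and $\kappa\to\infty$, the worst-case squared error is $\Theta(\eta r^2/c)$ for $k\le1$ and $\Theta(\kappa\,\eta r^2/c)$ for every $k>1$.
\end{thm}

Thus noise does accumulate. As $\eta\to0$, the admissible radius is of order $\sqrt\eta$ rather than $\eta$. However, the guess $k\approx1/(\eta L)$ is too large by a factor $\kappa^{1/3}/\log\kappa$, and for large steps the kernel of \cite{kly} cannot be widened at all.

\subsection{Related Work}
The one-step kernel of \cite{kly} has been used in several later papers. Nitanda et al.\ \cite{nitanda} bound the time-averaged error for $\eta\le1/(2L)$ and study iterate averaging. Sato and Iiduka \cite{sato} ask how much SGD smooths the loss. They take the one-step radius, proportional to $\eta/\sqrt B$ for batch size $B$, as the degree of smoothing. Larger kernels can be obtained by changing the algorithm so that it queries perturbed points \cite{hazan,vardhan}, and adaptive injected noise is analyzed in \cite{bao}. We keep the algorithm fixed and vary the kernel.

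A second line of work models SGD by a diffusion whose temperature is proportional to $\eta/B$ \cite{jastrzebski}. This leads to the heuristic that SGD follows the loss smoothed by its local stationary distribution; see \cite[Section 7.3]{damian}. Rigorous results for Langevin dynamics \cite{raginsky,zhang} go through spectral gaps or isoperimetric constants, which can be exponentially small in $d$. We know of no earlier result that locates the widest admissible kernel.

Our proofs build on several existing ideas. Zwanzig \cite{zwanzig} showed that a diffusion feels fine roughness through averages of its Boltzmann factor. Free energy barriers are known to slow down local algorithms in high dimension \cite{bgj,bandeira}. Our lower bound builds such a barrier and hides it from convolution. Replacing a perturbation by its conditional expectation goes back to Gy\"ongy \cite{gyongy}. Second-order Wasserstein bounds for a centered perturbation of an \emph{independent} Gaussian appear in sampling theory; see \cite[Lemma A.10]{cclz} and the references there. Lemma \ref{lem:avg} is a bound of this type for dependent perturbations.

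\section{Motivating Example}
This section is a heuristic account of the cube root in (\ref{eq:kstar}), and the proofs do not rely on it. Take $\eta=1$ and noise of unit variance in each coordinate. Write $x=(u,v)\in\R\times\R^n$, and add to $\frac c2|x|^2$ the ripple
\[
-\frac{L}{K^2}\,b(u)\sum_{i=1}^n\cos(Kv_i).
\]
Here $b$ rises from $0$ to $1$ on an interval far from the origin. The ripple is $O(L)$-smooth if this interval has length $\sqrt n/K$.

Convolution multiplies the ripple by $e^{-kK^2/2}$, so it is practically gone once $K^2$ exceeds $1/k$ by a logarithmic factor. When $Lk\ll1$, its wells are also too shallow to hold any single coordinate $v_i$.

However, each $v_i$ spends slightly more time in the troughs than on the crests. Its local density is roughly proportional to $\exp(2Lb\cos(Kv_i)/K^2)$, so $\cos(Kv_i)$ has mean about $Lb/K^2$. All $n$ coordinates then push $u$ toward larger $b$, with total force about
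\[
\frac{L}{K^2}\cdot\frac{K}{\sqrt n}\cdot\frac{nL}{K^2}\approx\sqrt n\,L^2k^{3/2}.
\]
This force is quadratic in the amplitude of the ripple, whereas convolution is linear. It beats the restoring force $cu$ up to $u^2\approx\kappa(Lk)^3\cdot n/c$. The target error is about $n/c$, so the guarantee should fail near $Lk=\kappa^{-1/3}$.

\section{Main Theorem}
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout,
\[
\alpha\triangleq\eta L,\qquad \gamma\triangleq\eta c,\qquad \kappa\triangleq L/c,\qquad\theta\triangleq\alpha k .
\]

\begin{definition}[Worst-Case Error]
Let
\[
H(k)\triangleq\frac{c}{\eta r^2}\ \sup_{D>0}\ \limsup_{t\to\infty}\ \sup_{d,\,f,\,x_0}\E|x_t-\xs|^2,
\]
where the inner supremum is over all dimensions $d$, all $L$-smooth $f$ satisfying Assumption \ref{assump} with constants $k$ and $c$, and all $x_0$ with $|x_0-\xs|\le D$.
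\end{definition}

So $H(k)$ is the factor by which the best dimension-free guarantee exceeds $\eta r^2/c$. By scaling, it depends only on $k$, $\alpha$ and $\kappa$.

\begin{mainthm}[Main Theorem]
Let $0<\alpha\le1$ and $\kappa\ge2$.
\begin{enumerate}[(a)]
\item If $0\le k\le1$, then $H(k)\asymp1$.
\item If $k>1$, then $\kappa/C\le H(k)\le C\kappa$ for a constant $C$ depending only on $\alpha$ and $k$.
\item If $2\le k\le1/\alpha$ and $\ell\triangleq\log(e/\theta)$, then
\[
1+\kappa\Big(\frac\theta\ell\Big)^3e^{-80\ell/k}\ \lesssim\ H(k)\ \lesssim\ 1+\kappa\Big(\frac\theta\ell\Big)^3e^{-\ell/(40k)} .
\]
The upper bound holds for all $1\le k\le1/\alpha$.
\item If $k\ge\max\{2,1/\alpha\}$, then $H(k)\asymp\kappa\theta$.
\item $H(k)\lesssim1$ for $k\le k_*/720$, and $H(k)\gtrsim\min\{(k/k_*)^3,\kappa\}$ for every $k$.
\end{enumerate}
The upper bounds hold for $\frac c{\eta r^2}\E|x_t-\xs|^2$ at every time
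\[
t\ge T_1\triangleq\frac4{\eta c}\log\Big(\kappa+\frac{c\,|x_0-\xs|^2}{\eta r^2}\Big).
\]
The lower bounds hold even if $f_k$ is required to be $c$-strongly convex.
\end{mainthm}

Parts (a)--(d) are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and (e) is deduced in Appendix \ref{app:kstar}. Part (a) is close to the results of \cite{kly,nitanda} and serves as the baseline. The two sides of (c) match as soon as $k\ge\log(e/\alpha)$.

\medskip\noindent
\textbf{Remark.} A wider kernel admits more distant local minima. If $\nabla f(x)=0$, then $c|x-\xs|\le|\nabla f_k(x)-\nabla f(x)|\le L\eta r\sqrt k$, that is,
\[
|x-\xs|^2\le\kappa\theta\cdot\eta r^2/c .
\]
Strict local minima at this order of distance do occur (Lemma \ref{lem:well}). For $k=1$ and $\eta<c/L^2$, as in \cite{kly}, we have $\kappa\theta<1$, so all local minima already lie in the target ball. For $k=k_*/720$ and $\alpha\le\kappa^{-1/3}$, they can lie farther out by a factor of order $\kappa^{1/3}\sqrt{\log\kappa}$, and SGD escapes all of them in $T_1$ steps. In cases (b) and (d), SGD can be held as far away as noiseless GD, up to the stated constants.

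\medskip
The theorem also shows when each of the two scaling rules from the literature applies.

\begin{corollary}[Step Size and Batch Size]
Let $r^2=r_1^2/B$, and let $\sigma_*^2=k_*\eta^2r^2$ be the squared critical radius. Under the assumptions of Theorem \ref{thm:main}, for every $\epsilon>0$,
\begin{align*}
&\sigma_*^2\asymp\frac{\log\kappa}{L\kappa^{1/3}}\cdot\frac{\eta\,r_1^2}{B}&&\text{if }\eta L\le\kappa^{-1/3},\\
&\frac{\eta^2r_1^2}B\le\sigma_*^2\le\frac2\epsilon\cdot\frac{\eta^2r_1^2}B&&\text{if }\eta L\ge\kappa^{-1/3+\epsilon}.
\end{align*}
\end{corollary}
\begin{proof}
Let $\nu=\alpha\kappa^{1/3}$. In the first case $\log(1+\nu)\asymp\nu$. In the second, $\epsilon\log\kappa\le\log(1+\nu)\le\log(2\kappa)$.
\end{proof}

Finally, up to the logarithm, the positive result does not need Gaussian noise.

\begin{thm}\label{thm:general}
Let the $\omega_t$ be i.i.d.\ with any centered law satisfying $\E|\omega_t|^2=r^2$. Let $f$ be $L$-smooth and satisfy Assumption \ref{assump} for an integer $1\le k\le1/(\eta L)$. Then for all $t\ge T_1$,
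\[
\E|x_t-\xs|^2\lesssim\frac{\eta r^2}{c}\big(1+\kappa(\eta Lk)^3\big).
\]
\end{thm}

\section{Proof for Theorem \ref{thm:main}: Upper Bounds}\label{sec:upper}
Put $s=\eta r/\sqrt d$ and replace $f$ by $x\mapsto\eta s^{-2}f(\xs+sx)$. For the rest of the paper, $f$ is then $\alpha$-smooth, and (\ref{eq:sgd}) reads
\[
x_{t+1}=x_t-\nabla f(x_t)+\xi_{t+1},\qquad \E|\xi_t|^2=d,
\]
with $\xi_t\sim N(0,I)$ in the Gaussian case. We have $f_k(y)=\E f(y+S)$, where the kernel variable $S$ is centered and $\E|S|^2=kd$. The assumption becomes $\langle\nabla f_k(y),y\rangle\ge\gamma|y|^2$, and the quantity to bound is $\frac\gamma d\E|x_t|^2$.

For random vectors, write $\|X\|=(\E|X|^2)^{1/2}$, and write $W_2(X,Y)$ for the Wasserstein distance between their laws. We use three standard facts, in which $G$ is a standard Gaussian vector of any dimension.

\begin{enumerate}[(F1)]
\item (Hermite expansion and Poincar\'e inequality \cite{bgl}.) If $g$ is $\epsilon$-Lipschitz with values in $\R^d$, and $g^{(n)}$ is its Hermite component of degree $n$, then $\sum_n n\|g^{(n)}(G)\|^2\le\epsilon^2d$. In particular $\|g(G)-\E g(G)\|\le\epsilon\sqrt d$. For $\rho\in[0,1]$, the operator $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}\,G)$ multiplies $g^{(n)}$ by $\rho^n$ and does not increase Lipschitz constants.
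\item (Talagrand \cite{talagrand}.) $W_2(Y,G)^2\le2\KL(Y\,\|\,G)$.
\item (\cite[Theorem 8.3.1]{ags}.) If $X_0,h$ are square integrable and $X_\tau=X_0+\tau h$, then $W_2(X_0,X_1)\le\int_0^1\|\E[h\mid X_\tau]\|\,d\tau$. Indeed, the laws of $X_\tau$ solve the continuity equation with velocity $\E[h\mid X_\tau=x]$.
\end{enumerate}

The argument is in four steps. The first two hold for arbitrary noise.

\medskip\noindent
\textbf{Step 1.} It suffices to show that the law of the iterate is close to a mixture of translates of the kernel. The mixing variable need not be related to the path of SGD.

\begin{lemma}\label{lem:mix}
Let $m\ge0$ be an integer. Suppose that for every starting point there is a square integrable $Z$, independent of $S$, with $W_2(x_m,Z+S)\le\delta\sqrt d$. Then for all $t$,
\[
\frac\gamma d\,\E|x_t|^2\lesssim1+\theta+\kappa\alpha\delta^2+e^{-\gamma(t-m)/4}\Big(\frac\gamma d|x_0|^2+\kappa\theta\Big).
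\]
\end{lemma}
\begin{proof}
Let $Y=Z+S$. By independence and the assumption,
\begin{align*}
\E\langle\nabla f(Y),Y\rangle&=\E\langle\nabla f_k(Z),Z\rangle+\E\langle\nabla f(Z+S)-\nabla f(Z),S\rangle\\
&\ge\gamma\|Z\|^2-\theta d\ \ge\ \gamma\|Y\|^2-2\theta d .
\end{align*}
Since $\nabla f_k(0)=0$, we have $|\nabla f(x)|\le\alpha(|x|+\sqrt{kd})$. Couple $X=x_m$ optimally with $Y$. Then
\begin{align*}
\big|\E\langle\nabla f(X),X\rangle-\E\langle\nabla f(Y),Y\rangle\big|
&\le\|\nabla f(X)-\nabla f(Y)\|\,\|Y\|+\|\nabla f(X)\|\,\|X-Y\|\\
&\le2\alpha\delta\sqrt d\,\|Y\|+\alpha d(\delta^2+\delta\sqrt k)\\
&\le\tfrac\gamma2\|Y\|^2+d\big(2\kappa\alpha\delta^2+\tfrac32\alpha\delta^2+\tfrac12\theta\big).
\end{align*}
Using $\|Y\|^2\ge\frac12\|X\|^2-\delta^2d$, we obtain for $t=m$
\begin{equation}\label{eq:drift}
\E\langle\nabla f(x_t),x_t\rangle\ge\tfrac\gamma4\|x_t\|^2-d(3\theta+4\kappa\alpha\delta^2).
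\end{equation}
The starting point was arbitrary, so the Markov property gives (\ref{eq:drift}) for all $t\ge m$. The hypothesis always holds with $m=0$, $Z=x_0$ and $\delta^2=k$. Hence (\ref{eq:drift}) also holds for $t<m$ with $k$ in place of $\delta^2$.

The function $f_k$ is $\alpha$-smooth and minimized at $0$, and $|f-f_k|\le\theta d/2$. Therefore $\Phi(x)\triangleq|x|^2+2(f(x)-\inf f)$ satisfies $|x|^2\le\Phi(x)\le2|x|^2+2\theta d$. Moreover,
\begin{align*}
\|x_{t+1}\|^2&=\|x_t\|^2-2\E\langle\nabla f(x_t),x_t\rangle+\|\nabla f(x_t)\|^2+d,\\
2\E f(x_{t+1})&\le2\E f(x_t)-(2-\alpha)\|\nabla f(x_t)\|^2+\alpha d .
\end{align*}
Adding these and using $\alpha\le1$ and (\ref{eq:drift}), we get
\[
\E\Phi(x_{t+1})\le(1-\gamma/4)\,\E\Phi(x_t)+d(2+7\theta+8\kappa\alpha\delta^2),
\]
with $k$ in place of $\delta^2$ when $t<m$. Unrolling the recursion proves the lemma.
\end{proof}

If $k\le1$ and the noise is Gaussian, then $\xi_1$ is distributed as $S$ plus an independent Gaussian. We may take $m=1$ and $\delta=0$, which gives the upper bound in (a). Taking $m=0$ and $\delta^2=k$ gives $H(k)\lesssim1+\kappa\theta$, which covers (b) and (d). Every application of the lemma has $\gamma m\le4$, so its last term is absorbed by the others for $t\ge T_1$.

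\medskip\noindent
\textbf{Step 2.} Over a short window, SGD is close to GD plus a random walk.

Let $z_0=x_0$ and $z_{j+1}=z_j-\nabla f(z_j)$. Let $S_j=\xi_1+\dots+\xi_j$ and $\Delta_j=x_j-z_j-S_j$. Then $\Delta_0=\Delta_1=0$ and
\begin{equation}\label{eq:Delta}
\Delta_{j+1}=\Delta_j-\big(\nabla f(z_j+S_j+\Delta_j)-\nabla f(z_j)\big).
\end{equation}
So $\|\Delta_{j+1}\|\le(1+\alpha)\|\Delta_j\|+\alpha\sqrt{jd}$, and for $j\ge1$,
\begin{equation}\label{eq:Deltabound}
\|\Delta_j\|\le e^{\alpha j}\alpha(j-1)^{3/2}\sqrt d .
\end{equation}
For an integer $k\le1/\alpha$, Lemma \ref{lem:mix} therefore applies with $m=k$, $Z=z_k$ and $\alpha\delta^2\le e^2\theta^3$. This proves Theorem \ref{thm:general}.

\medskip\noindent
\textbf{Step 3.} For the sharp bound we must absorb most of $\Delta_m$ into $Z$. We first replace $\Delta_m$, which depends on the whole path, by a function of $S_m$ alone. The tool is the following lemma, proved in Appendix \ref{app:avg}.

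\begin{lemma}\label{lem:avg}
Let $X\in\R^d$ and $G$ be independent standard Gaussian vectors. Let $g$ be jointly $\epsilon$-Lipschitz with values in $\R^d$, and let $\bar g(x)=\E g(x,G)$. Then
\[
W_2\big(X+g(X,G),\,X+\bar g(X)\big)\le4\epsilon^2\sqrt d .
\]
\end{lemma}

Let $1\le k\le1/\alpha$ and $m=2\lceil k\rceil\le4k$. Put $Y_j=S_j/\sqrt j$, $X=Y_m$ and $\rho_j=\sqrt{j/m}$. After an orthogonal change of variables, $(\xi_1,\dots,\xi_m)$ is a pair $(X,G)$ as in the lemma. Each $Y_j$ is a $1$-Lipschitz function of this pair, and $\E[\psi(Y_j)\mid X]=T_{\rho_j}\psi(X)$ for every Lipschitz $\psi$. Define
\[
g_j(y)=-\frac{\nabla f(z_j+\sqrt j\,y)-\nabla f(z_j)}{\sqrt m},\qquad g=\sum_{j=1}^{m-1}g_j(Y_j),\qquad\bar g=\sum_{j=1}^{m-1}T_{\rho_j}g_j .
\]
Each $g_j$ is $\alpha$-Lipschitz, so $g$ and $\bar g$ are $\alpha m$-Lipschitz. By (\ref{eq:Delta}) and (\ref{eq:Deltabound}),
\[
\Big\|\frac{\Delta_m}{\sqrt m}-g\Big\|\le\frac\alpha{\sqrt m}\sum_{j<m}\|\Delta_j\|\lesssim\theta^2\sqrt d .
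\]
Together with Lemma \ref{lem:avg}, this gives
\begin{equation}\label{eq:first}
W_2\Big(\frac{x_m-z_m}{\sqrt m},\,X+\bar g(X)\Big)\lesssim\theta^2\sqrt d .
\end{equation}

\medskip\noindent
\textbf{Step 4.} We now imitate $\bar g(X)$ by a displacement $\psi(Y_{m/2})$, which is decided before the last $\lceil k\rceil$ noise vectors are drawn. This requires $T_{1/\sqrt2}\,\psi\approx\bar g$. The inverse of $T_{1/\sqrt2}$ is unbounded, so we invert it only in low degrees. We do so with a polynomial in a Markov operator, which keeps the Lipschitz constant of $\psi$ independent of $d$.

Let $N=\lceil\ell/5\rceil$, $\rho=2^{-1/(2N)}$, and
\[
q(p)=\sum_{i=N}^{2N}\binom{2N}ip^i(1-p)^{2N-i}=p^N\tilde q(p).
\]
The absolute values of the coefficients of the polynomial $\tilde q$ sum to at most $\sum_i\binom{2N}i2^{2N-i}\le9^N$. Hence $\psi\triangleq\tilde q(T_\rho)\bar g$ is $9^N\alpha m$-Lipschitz. Since $T_\rho^N=T_{1/\sqrt2}$, we have $\E[\psi(Y_{m/2})\mid X]=q(T_\rho)\bar g(X)$. Lemma \ref{lem:avg} gives
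\begin{equation}\label{eq:second}
W_2\big(X+\psi(Y_{m/2}),\,X+q(T_\rho)\bar g(X)\big)\lesssim81^N\theta^2\sqrt d .
\end{equation}

It remains to compare $\bar g$ with $q(T_\rho)\bar g$. On $[0,1]$ we have $q(p)=\Pr(\mathrm{Bin}(2N,p)\ge N)$, so $0\le q\le1$ and $q(1)=1$. For $n\le N$ we have $\rho^n>0.7$, and Hoeffding's inequality gives $1-q(\rho^n)\le e^{-0.16N}\le e^{-N/7}$. Apply (F1) to each $g_j$, treating $n\le N$ and $n>N$ separately:
\begin{align}
\|\bar g(X)-q(T_\rho)\bar g(X)\|&\le\alpha\sqrt d\sum_{j=1}^{m-1}\sup_{n\ge1}\frac{(1-q(\rho^n))\rho_j^n}{\sqrt n}
\le\alpha\sqrt d\sum_{j=1}^{m-1}\Big(e^{-N/7}+\frac{\rho_j^N}{\sqrt N}\Big)\notag\\
&\le\alpha m\sqrt d\,\big(e^{-N/7}+2N^{-3/2}e^{-N/(4m)}\big).\label{eq:third}
\end{align}
The last step uses $\rho_{m-i}^N\le e^{-iN/(2m)}$ and $\sum_{i\ge1}e^{-ix}\le e^{-x/2}/x$.

Now observe that
\[
z_m+\sqrt m\big(X+\psi(Y_{m/2})\big)=\big[z_m+S_{m/2}+\sqrt m\,\psi(Y_{m/2})\big]+(S_m-S_{m/2}).
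\]
The last term is $N(0,\lceil k\rceil I)$ and is independent of the bracket. So this vector has the law of some $Z+S$. By (\ref{eq:first})--(\ref{eq:third}), the hypothesis of Lemma \ref{lem:mix} holds with
\[
\delta\lesssim\sqrt k\,\theta\,\big(81^N\theta+e^{-N/7}+N^{-3/2}e^{-N/(4m)}\big).
\]
We have $\theta=e^{1-\ell}\le e^{6-5N}$ and $81<e^{4.5}$, so $81^N\theta\lesssim e^{-N/2}$. Since $m\ge2$, the third term is at least $N^{-3/2}e^{-N/8}$, and it dominates the other two up to a constant. Therefore
\[
\alpha\delta^2\lesssim\theta^3N^{-3}e^{-N/(2m)}\lesssim(\theta/\ell)^3e^{-\ell/(40k)},
\]
which is the upper bound in (c).

\section{Proof for Theorem \ref{thm:main}: Lower Bounds}\label{sec:lower}
For $f=\frac\gamma2|x|^2$ we have $\E|x_t|^2\to d/(2\gamma-\gamma^2)$. Hence $H(k)\ge1/2$ for all $k$, which completes (a).

The other lower bounds come from traps. A \emph{trap} is a nonempty set, defined for each large $d$, that SGD leaves in one step with probability at most $e^{-\Omega(d)}$, uniformly over its points. We also require that it contain a point at distance $O(\sqrt d)$ from $\xs$, which is a bounded distance in the original units. Here $\Omega$ and $O$ may depend on every parameter except $d$. By a union bound, SGD started in a trap stays there for $e^{\Omega(d)}$ steps with probability $1-e^{-\Omega(d)}$. Letting $d\to\infty$ at fixed $t$, we see that a trap on which $\frac\gamma d|x-\xs|^2\ge A-o(1)$ proves $H(k)\ge A$.

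\begin{lemma}[Ripple]\label{lem:ripple}
Suppose that
\begin{equation}\label{eq:mu}
\mu\ge\alpha\qquad\text{and}\qquad e^{-k\mu}(e^\mu-1)\le10^{-5}\alpha .
\end{equation}
Then $H(k)\gtrsim\dfrac{\kappa\alpha^3}{\mu(e^\mu-1)^2}$, even among losses for which $f_k$ is $\gamma$-strongly convex.
\end{lemma}

\begin{proof}
Let $d=n+1$, and set
\[
a=\frac\alpha{300},\qquad K=\sqrt{2\mu},\qquad M=\frac a{32(e^\mu-1)},\qquad\lambda=\frac{aM}2,\qquad w=\frac{\sqrt n}K .
\]
These choices give $300a\le\min\{1,\mu\}$, $M\le1/32$, $\lambda\le a/64$ and $\mu\lambda\le a^2/64$. We will show that $H(k)\ge\lambda^2/(8\gamma\mu)$, which is the claimed bound. If $\gamma>\lambda/2$, this follows from $H(k)\ge1/2$. So assume $\gamma\le\lambda/2$, and define $R\ge0$ by $R+w=\lambda w/(2\gamma)$.

\medskip\noindent
\textbf{Step 1.} We define the loss and check that convolution makes it strongly convex.

Let $\beta$ vanish on $(-\infty,0]$ and have derivative $\beta'(s)=(1-|s-1|)_+$. Then $0\le\beta\le1$, $\beta(1)=1/2$ and $\beta'(1)=1$. Put $b(u)=\beta((|u|-R)/w)$ and $J=\{u:R\le|u|\le R+2w\}$. Let $\chi$ be the even $C^1$ function with $\chi(0)=0$ and $\chi''=\mathbf 1_J$ almost everywhere. For $(u,v)\in\R\times\R^n$, define
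\[
f(u,v)=\frac\gamma2u^2+\lambda\chi(u)+\frac\lambda2|v|^2+V(u,v),\qquad V(u,v)=-\frac a{K^2}\,b(u)\sum_{i=1}^n\cos(Kv_i).
\]
The $uu$, $uv$ and $vv$ blocks of $\nabla^2V$ each have operator norm at most $a$, and the first two vanish for $u\notin J$. So, almost everywhere and for every direction $h=(h_u,h_v)$,
\[
|h^\top\nabla^2V\,h|\le2a\big(\mathbf 1_J(u)h_u^2+|h_v|^2\big).
\]
In particular $f$ is $\alpha$-smooth, since $\gamma+\lambda+2a\le\alpha$.

Convolve first in $v$ only. This adds a constant and multiplies $V$ by $e^{-k\mu}$. By (\ref{eq:mu}), $e^{-k\mu}\le M/8$, so $2ae^{-k\mu}\le\lambda/2$. The Hessian form of the result is thus at least $\gamma h_u^2+\frac\lambda2|h_v|^2\ge\gamma|h|^2$. Convolving in $u$ preserves this bound. Hence $f_k$ is $\gamma$-strongly convex. It is even, so Assumption \ref{assump} holds with $\xs=0$.

\medskip\noindent
\textbf{Step 2.} We define the trap and show that its constraints on $v$ are preserved in expectation, with room to spare.

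Write $p_i=Kv_i$ and $\zeta_i=\lambda p_i$, and let $\Av$ denote the average over $i=1,\dots,n$. Let $\mathcal S$ be the set where
\begin{gather*}
\text{(i) }\Av\zeta^2\le4a^2,\qquad\text{(ii) }\Av\cos2p\le\tfrac12,\qquad\text{(iii) }\Av\zeta\sin p\ge-\tfrac a{32},\\
\text{(iv) }\Av\cos p\ge M,\qquad\text{(v) }u\ge R+w .
\end{gather*}
It contains the point with $u=R+w$ and all $p_i=\pi/4$, whose norm is $O(\sqrt n)$.

Fix a point of $\mathcal S$, and mark the state after one step by $+$. Here $b=b(u)\in[\frac12,1]$, and
\[
p_i^+=y_i+K\xi_i,\qquad y_i=p_i-D_i,\qquad D_i=\zeta_i+ab\sin p_i,
\]
where the $\xi_i$ now denote the independent $N(0,1)$ coordinates of the noise. By (i), $\Av D^2\le9a^2$. We use the identities
\begin{gather*}
\E\cos p_i^+=e^{-\mu}\cos y_i,\qquad\E\cos2p_i^+=e^{-4\mu}\cos2y_i,\\
\E\,p_i^+\sin p_i^+=e^{-\mu}(y_i\sin y_i+2\mu\cos y_i).
\end{gather*}

For (i), $\lambda y_i=(1-\lambda)\zeta_i-\lambda ab\sin p_i$ has root mean square at most $(2-\lambda)a$. So
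\[
\E\Av(\zeta^+)^2\le(2-\lambda)^2a^2+2\mu\lambda^2\le4a^2-2\lambda a^2<4a^2 .
\]

For (ii), $|\cos2y_i-\cos2p_i|\le2|D_i|$. So
\[
\E\Av\cos2p^+\le\tfrac12e^{-4\mu}(1+12a)<\tfrac12 .
\]

For (iii), $\lambda y_i\sin y_i=(\zeta_i-\lambda D_i)\sin y_i\ge\zeta_i\sin p_i-|\zeta_i||D_i|-\lambda|D_i|$. So
\[
\E\Av\zeta^+\sin p^+\ge-e^{-\mu}\Big(\frac a{32}+6a^2+3\lambda a+2\mu\lambda\Big)\ge-\frac a{32}e^{-\mu}(1+224a)>-\frac a{32}.
\]

For (iv), condition (ii) says that $\Av\sin^2p\ge1/4$. With (iii), this gives $\Av D\sin p\ge a/8-a/32$. Also $\frac12\Av D^2\le a/32$, and $\cos y_i\ge\cos p_i+D_i\sin p_i-D_i^2/2$. So
\[
\E\Av\cos p^+\ge e^{-\mu}\Big(M+\frac a{16}\Big)>M .
\]

All four margins are independent of $n$ and of the chosen point.

\medskip\noindent
\textbf{Step 3.} We show that each constraint fails with probability $e^{-\Omega(n)}$.

For (i), $(\Av(\zeta^+)^2)^{1/2}$ is a $(\lambda K/\sqrt n)$-Lipschitz function of the noise, so Gaussian concentration applies. For (ii) and (iv), the summands are independent and bounded, so Hoeffding's inequality applies. For (iii), the $i$-th summand is bounded in absolute value by $\lambda|y_i|+\lambda K|\xi_i|$. Since $\Av(\lambda y)^2\le4a^2$, the squared sub-Gaussian norms sum to $O(n)$, and the sub-Gaussian form of Hoeffding's inequality applies (see \cite{vershynin} for these inequalities).

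For (v), let $\xi_0$ be the noise in the coordinate $u$. We have $b'(u)\ge0$, $an/K^2=aw^2$ and $aM=2\lambda$. Hence (iv) gives $u^+\ge\Gamma(u)+\xi_0$, where
\[
\Gamma(u)=(1-\gamma)u-\lambda\chi'(u)+2\lambda w\,\beta'\Big(\frac{u-R}w\Big).
\]
The function $\Gamma$ is increasing, because $\gamma+3\lambda<1$. Therefore
\[
\Gamma(u)\ge\Gamma(R+w)=R+w-\frac{\lambda w}2-\lambda w+2\lambda w=R+w+\frac{\lambda w}2 .
\]
So (v) fails with probability at most $e^{-\lambda^2w^2/8}=e^{-\Omega(n)}$.

Thus $\mathcal S$ is a trap. On it, $\frac\gamma d|x|^2\ge\frac\gamma d(R+w)^2=\frac nd\cdot\frac{\lambda^2}{8\gamma\mu}$.
\end{proof}

For very wide kernels a single well is enough. The following lemma is proved in Appendix \ref{app:well}.

\begin{lemma}[Well]\label{lem:well}
For every $k>0$ and all large $d$, there is an $\alpha$-smooth $f$ such that $f_k$ is $\gamma$-strongly convex and $f$ has a strict local minimum $x_\circ$ with $\frac\gamma d|x_\circ-\xs|^2\asymp\kappa\theta$. If $\theta\ge2\cdot10^4$, these losses show that $H(k)\gtrsim\kappa\theta$.
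\end{lemma}

We finish by choosing $\mu$. If $k>1$, then (\ref{eq:mu}) holds for some large $\mu$ depending only on $\alpha$ and $k$. This proves (b).

For $k\ge2$ we use
\[
e^{-k\mu}(e^\mu-1)\le\mu e^{-k\mu/2}\qquad\text{and}\qquad\mu(e^\mu-1)^2\le\mu^3e^{2\mu}.
\]
If $\theta\le1$, take $\mu=40\ell/k\ge\alpha$. Then $\mu e^{-k\mu/2}=40\ell e^{-19\ell-1}\alpha\le10^{-5}\alpha$, and Lemma \ref{lem:ripple} gives (c). If $1\le\theta\le2\cdot10^4$, take $\mu=40\alpha$. Then $\mu e^{-k\mu/2}\le40e^{-20}\alpha$, and Lemma \ref{lem:ripple} gives $H(k)\gtrsim\kappa\asymp\kappa\theta$. Lemma \ref{lem:well} covers the rest of (d).

\section{Conclusion}
We determined, up to universal constants, the widest Gaussian kernel for which one point convexity of the convolved loss gives SGD its usual dimension-free accuracy. The critical variance scales like $\eta/B$ below the step size $c^{1/3}/L^{4/3}$, and like $\eta^2/B$ well above it. What limits the width is a force that is quadratic in the roughness of the loss and is invisible to convolution.

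Our noise is independent of the position, and our lower bounds use Gaussian noise and large dimension. The critical width for position-dependent noise, or in a fixed dimension, remains open. So does the correct constant in the exponent of Theorem \ref{thm:main}(c), which affects $H(k)$ when $k\ll\log(1/(\eta L))$.

\appendix
\section{Proof for Lemma \ref{lem:avg}}\label{app:avg}
\begin{proof}
Let $h(x,z)=g(x,z)-\bar g(x)$. It is $2\epsilon$-Lipschitz in $x$ and $\epsilon$-Lipschitz in $z$, and $\E h(x,G)=0$ for every $x$. By (F1), $\|h(X,G)\|\le\epsilon\sqrt d$, which settles the case $\epsilon\ge1/2$.

Let $\epsilon<1/2$. By translation and mollification we may assume that $g$ is centered and smooth. For $\tau\in[0,1]$ put $g_\tau=(1-\tau)\bar g+\tau g$ and $X_\tau=X+g_\tau(X,G)$. By (F3) it suffices to prove
\begin{equation}\label{eq:velocity}
\big\|\E[h(X,G)\mid X_\tau]\big\|\le4\epsilon^2\sqrt d .
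\end{equation}
The function $g_\tau$ is centered and $\epsilon$-Lipschitz, so $\|g_\tau(X,G)\|\le\epsilon\sqrt d$. Hence
\begin{equation}\label{eq:shift}
\|h(X,G)-h(X_\tau,G)\|\le2\epsilon^2\sqrt d .
\end{equation}

Let $Q$ be the Jacobian of $g_\tau$ in $x$, so its operator norm is at most $\epsilon$. The map $(x,z)\mapsto(x+g_\tau(x,z),z)$ is a diffeomorphism. A change of variables and Gaussian integration by parts give
\begin{align*}
\KL\big((X_\tau,G)\,\|\,(X,G)\big)&=\E\big[\tfrac12|X+g_\tau|^2-\tfrac12|X|^2-\log\det(I+Q)\big]\\
&=\E\big[\tfrac12|g_\tau|^2+\tr Q-\log\det(I+Q)\big]\le\tfrac32\epsilon^2d .
\end{align*}
Here we used $|\tr Q-\log\det(I+Q)|\le d\sum_{j\ge2}\epsilon^j/j\le\epsilon^2d$.

Let $\pi_x$ be the conditional law of $G$ given $X_\tau=x$. The chain rule for relative entropy and (F2) give $\E\,W_2(\pi_{X_\tau},G)^2\le3\epsilon^2d$. Since $h(x,\cdot)$ is $\epsilon$-Lipschitz and has Gaussian mean zero, $|\int h(x,z)\,d\pi_x(z)|\le\epsilon W_2(\pi_x,G)$. Therefore
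\[
\big\|\E[h(X_\tau,G)\mid X_\tau]\big\|\le\sqrt3\,\epsilon^2\sqrt d .
\]
Together with (\ref{eq:shift}), this proves (\ref{eq:velocity}).
\end{proof}

\section{Proof for Lemma \ref{lem:well}}\label{app:well}
\begin{proof}
Let $a=\alpha/4$, $\gamma'=3\gamma/2$ and $\varrho=\sqrt{kd}/2$. Define
\[
h(x)=-a\int_{|x|}^\infty\big(\min\{s,\varrho-s\}\big)_+\,ds .
\]
This function is $a$-smooth, vanishes for $|x|\ge\varrho$, and has gradient $ax$ for $|x|\le\varrho/2$. For a unit vector $e_1$, put
\[
x_\circ=\frac{a\varrho}{4\gamma'}e_1=\frac{\kappa\varrho}{24}e_1,\qquad f(x)=\frac{\gamma'}2|x|^2+h\Big(x-x_\circ-\frac\varrho4e_1\Big).
\]
Since $\kappa\ge2$, we have $a+\gamma'\le\alpha$, so $f$ is $\alpha$-smooth. For $|x-x_\circ|\le\varrho/4$ we have $\nabla f(x)=(a+\gamma')(x-x_\circ)$. Thus $x_\circ$ is a strict local minimum.

A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/d)^{d/2}$, so its $N(0,kI)$-measure is at most $(e/4)^{d/2}$. After convolution, the Hessian of $h$ therefore has norm at most $a(e/4)^{d/2}$, and its gradient has norm at most $a\varrho(e/4)^{d/2}$. So $f_k$ is $\gamma$-strongly convex for large $d$, and its minimizer satisfies $|\xs|=o(1)$. As $\gamma\kappa^2\varrho^2/d=\kappa\theta/4$, the first claim follows.

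Now let $\theta\ge2\cdot10^4$, and let $\mathcal S$ be the ball of radius $\varrho/24$ around $x_\circ$. We have $a(\varrho/24)^2=\theta d/9216\ge2d$. So one step from any point of $\mathcal S$ gives
\[
\E|x^+-x_\circ|^2\le(1-a)(\varrho/24)^2+d\le(\varrho/24)^2-d .
\]
The distance $|x^+-x_\circ|$ is a $1$-Lipschitz function of the noise, with mean at most $\varrho/24-\Omega(\sqrt d)$. By Gaussian concentration, $\mathcal S$ is a trap. Its points have norm at least $\kappa\varrho/48$, so $H(k)\gtrsim\kappa\theta$.
\end{proof}

\section{Proof for Theorem \ref{thm:main}(e)}\label{app:kstar}
\begin{proof}
Let $\nu=\alpha\kappa^{1/3}$, and recall that $\nu\le(1+\nu)\log(1+\nu)$.

For the upper bound, by (a) we may assume $1<k\le k_*/720$. Then $k_*\ge12$, so $1+\nu\le(2\kappa)^{1/12}$ and
\[
\alpha k_*=\frac{\log(2\kappa)}{\kappa^{1/3}}\cdot\frac\nu{\log(1+\nu)}\le2^{1/3}(2\kappa)^{-1/4}\log(2\kappa)\le6(2\kappa)^{-1/6}.
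\]
Hence $\theta\le(2\kappa)^{-1/6}\le1$. It follows that $\ell\ge\frac16\log(2\kappa)$ and $\ell/k\ge120\log(1+\nu)$. Therefore
\[
\kappa\Big(\frac\theta\ell\Big)^3e^{-\ell/(40k)}=\Big(\frac{\nu k}\ell\,e^{-\ell/(120k)}\Big)^3\le\Big(\frac\nu{(1+\nu)\log(1+\nu)}\Big)^3\le1,
\]
and the upper bound in (c) gives $H(k)\lesssim1$.

For the lower bound, let $A=k/(10k_*)$. Since $H(k)\ge1/2$, we may assume $A\ge1$. Take $\mu=\max\{\alpha,\log(1+\nu)/A\}$. Then $k\mu\ge10\log(2\kappa)$ and $e^\mu-1\le\max\{2\alpha,\nu/A\}\le2\nu$. So
\[
e^{-k\mu}(e^\mu-1)\le(2\kappa)^{-9}\alpha\le4^{-9}\alpha<10^{-5}\alpha .
\]
Lemma \ref{lem:ripple} now gives
\[
H(k)\gtrsim\frac{\nu^3}{(e^\mu-1)^3}\ge\min\{\kappa/8,\,A^3\}.\qedhere
\]
\end{proof}
\end{document}
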